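# A Short Solution of the Cone-Constrained Stochastic LQ Problem with Scalar State and Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Hu and Zhou on stochastic linear–quadratic (LQ) control with a scalar state, bounded random coefficients in a Brownian filtration, and controls in a closed, possibly nonconvex, cone. In both their standard and their singular case, we prove existence and uniqueness for the two extended stochastic Riccati equations (ESREs), in their class of bounded solutions, and derive the optimal feedback and the optimal cost. From the theory of backward stochastic differential equations (BSDEs), only existence and comparison for Lipschitz generators are used. The proof rests on two inequalities. The first is algebraic, and gives positivity, nondegeneracy and admissibility in both cases at once. The second is a bilinear estimate that makes the martingale integrands of an approximating sequence both bounded and convergent along a subsequence.

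**Key words.** Stochastic LQ control, cone constraint, extended stochastic Riccati equation, backward stochastic differential equation, subsolution.

**Abbreviated title.** A Short Solution of Constrained LQ Control

**AMS Subject Classifications.** 93E20, 60H10, 49N10

## 1 Introduction

Since the work of Bismut [2], linear–quadratic (LQ) control with random coefficients has been studied through a Riccati equation that is a backward stochastic differential equation (BSDE). Hu and Zhou [9] showed that, for a scalar state, this approach survives a conic constraint on the control. The value function is then quadratic on each half-line. Its two coefficients solve two extended stochastic Riccati equations (ESREs), and the optimal feedback is piecewise linear. Their result covers nonnegative cost weights in a *standard* case, where the control weight is uniformly positive definite, and in a *singular* case, where the terminal weight and the action of the control on the diffusion are uniformly nondegenerate instead.

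The proof in [9] truncates the ESREs, differently in the two cases, and applies Kobylanski's theorem [12] on maximal solutions of quadratic BSDEs. The singular case also requires an auxiliary Riccati equation, solved by another application of that theorem. Optimality is verified with Tanaka's formula. Square integrability of the feedback control is then proved case by case, in the singular case through a BSDE with a random terminal time.

Later work has broadened the model. Hu, Shi and Xu [7, 8] allow regime switching and jumps. Like Kohlmann and Tang [13] in the unconstrained problem, they use monotone Lipschitz approximations, and pass to the limit by stability arguments for quadratic BSDEs. Czichowsky and Schweizer [4] treat the mean–variance problem for semimartingales by martingale optimality, proving existence of optimal strategies for convex cones. Huang, Shao, Wang and Zhang [10] give a geometrically convergent iteration for the ESREs, each step of which is solved by Kobylanski's theorem. For quadratic BSDEs themselves, there are alternatives to [12] based on quadratic semimartingales [1], on Malliavin calculus and BMO estimates [3], and on a submartingale characterization of solutions [11].

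The purpose of this paper is to prove the full result of Hu and Zhou, namely Theorem 5.1 of [9] together with the existence and uniqueness statements in Theorems 4.1, 4.2 and 5.2 there, without any of this theory. Two observations make the proof short.

The first is that a single deterministic exponential is a *strict* subsolution in both cases; see (7). This one inequality bounds the approximations from below, keeps the minimization in the generator nondegenerate, and proves that the feedback control is square integrable. It replaces the truncation functions, the auxiliary Riccati equation and both admissibility arguments.

The second concerns the passage to the limit. The usual monotone stability argument [12] first proves an a priori bound on the martingale integrands. It then expands the quadratic terms around a weak limit, applies lower semicontinuity to norms with varying weights, and absorbs a remainder. We use instead the identity $|a|^2+|b|^2=|a-b|^2+2a'b$, which leaves an error that is *linear* in each of the two integrands being compared; see (14). Boundedness and the Cauchy property of a subsequence both follow directly from this estimate. We have not seen the argument in this form elsewhere.

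The other ingredients are borrowed, although we prove what we need of them. Restricting the minimization to a ball is the approximation used in [8]. The exponential test function is of the kind used in [12]. Exponential lower bounds appear in [9, 10], and subsolutions were used as a solvability criterion for unconstrained Riccati equations by Du [5]. The verification identity, the exponential formula for the optimal state, and the deduction of uniqueness from the optimal cost follow [9].

Section 2 states the problem, and Section 3 introduces the ESREs and the subsolution. Section 4 proves existence. Section 5 solves the LQ problem and deduces uniqueness. Section 6 contains closing remarks.

## 2 Problem Formulation

Let $W$ be a $k$-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, let $\{\mathcal F_t\}$ be its augmented filtration, and fix $T>0$. Processes are taken in progressively measurable versions. Relations between them hold $dt\otimes d\mathbb P$-a.e., and the arguments $t,\omega$ are often omitted. We write $L^2_{\mathcal F}$ for the Hilbert space of processes, of the appropriate dimension, with
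$$\|f\|^2:=E\int_0^T|f|^2dt<\infty,$$
and $\mathcal S^2$ for the continuous adapted real processes with $E\sup_t|f(t)|^2<\infty$. The same notation is used on subintervals. A prime denotes a transpose, a dot denotes a derivative, and $x^\pm:=\max\{\pm x,0\}$.

Let $\Gamma\subset\mathbb R^m$ be a nonempty closed set with $\alpha\Gamma\subset\Gamma$ for all $\alpha\ge0$. It need not be convex. For $s\in[0,T)$ and a square integrable, $\mathcal F_s$-measurable real random variable $x_s$, consider the system
$$dx=(Ax+Bu)\,dt+(Cx+Du)'dW,\quad t\in[s,T],\qquad x(s)=x_s,\tag{1}$$
and the cost
$$J(s,x_s;u):=E\Big\{\int_s^T(Qx^2+u'Ru)\,dt+Gx(T)^2\Big\}.\tag{2}$$

**Assumption (A1).** The processes $A,B,C,D,Q,R$ are bounded. Their values lie in $\mathbb R$, $\mathbb R^{1\times m}$, $\mathbb R^k$, $\mathbb R^{k\times m}$, $\mathbb R$ and the symmetric $m\times m$ matrices, respectively. The real random variable $G$ is bounded and $\mathcal F_T$-measurable.

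A control is *admissible* if it is $\Gamma$-valued and belongs to $L^2_{\mathcal F}$. For such a control, the linear equation (1) has a unique solution, which lies in $\mathcal S^2$. The LQ problem is to minimize (2) over admissible controls. The problem of [9] has $s=0$; general initial data will give uniqueness for the ESREs with no extra work.

Throughout, we assume (A1) and fix one of the two cases of [9].

**Standard case.** $Q\ge0$, $G\ge0$, and $R\ge cI_m$ for a constant $c>0$.

**Singular case.** $Q\ge0$, $R\ge0$, $G\ge c$, and $D'D\ge cI_m$ for a constant $c>0$.

In either case there are constants $\gamma\ge0$ and $\delta>0$ such that
$$Q\ge0,\qquad R\ge0,\qquad G\ge\gamma,\qquad R+\gamma D'D\ge\delta I_m.\tag{3}$$
In the standard case we take $\gamma=0$ and $\delta=c$. In the singular case we take any $\gamma\in(0,c]$ and $\delta=\gamma c$.

## 3 Preliminaries

Besides elementary Itô calculus and weak compactness in Hilbert space, we use two textbook results.

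*Lipschitz BSDEs* ([14]; [6, Theorems 2.1 and 2.2]). Let $f(t,\omega,y,z)$ be progressively measurable and uniformly Lipschitz in $(y,z)$, with $f(\cdot,0,0)\in L^2_{\mathcal F}$. For each square integrable $\mathcal F_T$-measurable terminal value, the equation $dY=-f(t,Y,Z)\,dt+Z'dW$ has a unique solution in $\mathcal S^2\times L^2_{\mathcal F}$. For two such equations, if $Y_1(T)\le Y_2(T)$ and $f_1\le f_2$ along one of the two solutions, then $Y_1\le Y_2$.

*Measurable minimizers* ([15, Theorem 14.37]). Let the real function $f(a,v)$ be measurable in $a$ and continuous in $v\in\mathbb R^m$. If its minimum over the closed set $\Gamma$ is attained for every $a$, then a minimizer can be chosen measurably in $a$.

We also need a classical extension of Itô's formula, which does not require local time.

**Lemma 3.1** *For every real Itô process $x$,*
$$d(x^+)^2=1_{\{x>0\}}\,d(x^2),\qquad d(x^-)^2=1_{\{x\le0\}}\,d(x^2).$$

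*Proof:* Define $h_n\in C^2(\mathbb R)$ by $h_n(0)=\dot h_n(0)=0$ and $\ddot h_n(y)=2\min\{ny^+,1\}$. The nonnegative functions $h_n,\dot h_n,\ddot h_n$ increase at every point to $(y^+)^2$, $2y^+$ and $2\cdot1_{\{y>0\}}$. Apply Itô's formula to $h_n(x)$ and use dominated convergence, for both ordinary and stochastic integrals. This gives the first identity. The second follows from $(x^-)^2=x^2-(x^+)^2$. ∎

For $P\in\mathbb R$ and $\Lambda\in\mathbb R^k$, introduce the following quadratic form in $(x,u)$:
$$L(t,x,u,P,\Lambda):=Qx^2+u'Ru+P\big[2x(Ax+Bu)+|Cx+Du|^2\big]+2x\Lambda'(Cx+Du).$$
If $x$ solves (1) and $dP=-g\,dt+\Lambda'dW$, the product rule gives
$$d(Px^2)+(Qx^2+u'Ru)\,dt=\big[L(t,x,u,P,\Lambda)-gx^2\big]dt+dN,\tag{4}$$
where $N$ is a continuous local martingale.

Put
$$F_\pm(t,P,\Lambda):=\inf_{v\in\Gamma}L(t,\pm1,v,P,\Lambda),\qquad F_0(t,P,\Lambda):=(2A+|C|^2)P+2C'\Lambda+Q.$$
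The two ESREs are
$$dP_\pm=-F_\pm(t,P_\pm,\Lambda_\pm)\,dt+\Lambda_\pm'dW,\qquad P_\pm(T)=G,\qquad R+P_\pm D'D>0.\tag{5}$$
These are equations (8) and (9) of [9], because
$$L(t,\pm1,v,P,\Lambda)=F_0(t,P,\Lambda)+v'(R+PD'D)v\pm2v'(PB'+PD'C+D'\Lambda).\tag{6}$$

**Definition 3.1** A solution $(P,\Lambda)\in\mathcal S^2\times L^2_{\mathcal F}$ of either ESRE is *regular* if $P$ is bounded and, in addition, is nonnegative in the standard case, or bounded below by a positive constant in the singular case.

This is the class of solutions considered in [9]. The next lemma provides the subsolution.

**Lemma 3.2** *Let $\gamma,\delta$ be as in (3). There are constants $\lambda\ge0$ and $\varepsilon>0$ such that $p(t):=\gamma e^{-\lambda(T-t)}$ satisfies*
$$\dot p(t)x^2+L(t,x,u,p(t),0)\ge\varepsilon|u|^2\qquad\text{for all }(x,u)\in\mathbb R\times\mathbb R^m.\tag{7}$$
*Moreover, for each $M>0$ there is $K>0$ such that, whenever $p(t)\le P\le M$ and $\Lambda\in\mathbb R^k$, the infima defining $F_\pm$ are attained, every minimizer $v$ satisfies*
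$$|v|\le K(1+|\Lambda|),\tag{8}$$
*and*
$$-K(1+|\Lambda|^2)\le F_\pm(t,P,\Lambda)\le F_0(t,P,\Lambda)\le K(1+|\Lambda|^2).\tag{9}$$

*Proof:* Let $\lambda$ be a constant upper bound of $2|A|+2\gamma|B+C'D|^2/\delta$, and put $\theta:=e^{-\lambda(T-t)}\le1$. Since $Q\ge0$ and $R\ge\theta R$, the left side of (7) is at least
$$\theta\Big\{\gamma(\lambda+2A)x^2+2\gamma x(B+C'D)u+\delta|u|^2\Big\}\ge\frac{\theta\delta}{2}|u|^2,$$
by Young's inequality. So (7) holds with $\varepsilon=\delta e^{-\lambda T}/2$.

Taking $x=0$ in (7) shows that
$$R+PD'D\ge\varepsilon I_m\qquad\text{for }P\ge p(t).\tag{10}$$
For $p(t)\le P\le M$, formula (6) therefore gives
$$L(t,\pm1,v,P,\Lambda)-F_0(t,P,\Lambda)\ge\varepsilon|v|^2-c_M(1+|\Lambda|)|v|$$
with a constant $c_M$. The left side vanishes at $v=0\in\Gamma$. The right side is positive for $|v|>c_M(1+|\Lambda|)/\varepsilon$, and is never below $-c_M^2(1+|\Lambda|)^2/(4\varepsilon)$. As $\Gamma$ is closed and the coefficients of $F_0$ are bounded, the remaining assertions follow. ∎

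## 4 Existence of solutions to the ESREs

We treat both cases and both signs together.

**Theorem 4.1** *Under (A1), in the standard case and in the singular case, each of the ESREs (5) has a regular solution.*

*Proof:* Fix a sign and write $F$ for the corresponding $F_\pm$. For $n=0,1,2,\dots$, put
$$F_n(t,P,\Lambda):=\min_{v\in\Gamma,\ |v|\le n}L(t,\pm1,v,P,\Lambda).$$
For $n=0$ this is the function $F_0$ defined above, and $F\le F_{n+1}\le F_n\le F_0$. Each $F_n$ is a minimum of affine functions of $(P,\Lambda)$ with uniformly bounded coefficients. Hence it is uniformly Lipschitz, and $F_n(\cdot,0,0)$ is bounded. It is progressively measurable, since it equals the infimum over a countable dense set of $v$'s. Let $(P_n,\Lambda_n)$ solve
$$dP_n=-F_n(t,P_n,\Lambda_n)\,dt+\Lambda_n'dW,\qquad P_n(T)=G.\tag{11}$$

By (7), we have $-\dot p\le F_n(t,p,0)$, and $p(T)=\gamma\le G$. For a sufficiently large constant $a\ge1$, the function $q(t):=ae^{a(T-t)}$ satisfies $-\dot q\ge F_0(t,q,0)$ and $q(T)\ge G$. Comparison for Lipschitz BSDEs now gives
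$$p\le P_{n+1}\le P_n\le P_0\le M:=q(0).\tag{12}$$
Thus $P_n$ decreases to a process $P$ with $p\le P\le M$. By (9), the processes $g_n:=F_n(t,P_n,\Lambda_n)$ satisfy $|g_n|\le K(1+|\Lambda_n|^2)$, with $K$ independent of $n$.

Lemma 4.1, proved below, shows that a subsequence of $(\Lambda_n)$ converges in $L^2_{\mathcal F}$ to some $\Lambda$. Pass to a subsequence with $\sum_n\|\Lambda_n-\Lambda\|<\infty$. Along it, $\Lambda_n\to\Lambda$ a.e. and $\bar\Lambda:=\sup_n|\Lambda_n|\in L^2_{\mathcal F}$.

For a.e. $(t,\omega)$, choose an integer $r\ge K(1+\bar\Lambda(t,\omega))$. By (8), for $n\ge r$,
$$g_n=F_r(t,P_n,\Lambda_n)\longrightarrow F_r(t,P,\Lambda)=F(t,P,\Lambda).$$
This convergence is dominated by $K(1+\bar\Lambda^2)$, so it also holds in $L^1(dt\otimes d\mathbb P)$. Both integrals in
$$P_n(t)=P_n(0)-\int_0^tg_n\,d\tau+\int_0^t\Lambda_n'dW$$
therefore converge uniformly in $t$, in probability. It follows that $P$ is continuous and that $dP=-F(t,P,\Lambda)\,dt+\Lambda'dW$, with $P(T)=G$.

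Finally, (10) gives $R+PD'D>0$. The bounds $\gamma e^{-\lambda T}\le P\le M$ show that the solution is regular. ∎

**Lemma 4.1** *Let $K,M>0$. For $n\ge0$, suppose that $(P_n,\Lambda_n)\in\mathcal S^2\times L^2_{\mathcal F}$ satisfies*
$$dP_n=-g_n\,dt+\Lambda_n'dW,\qquad P_n(T)=G,$$
*where $0\le P_{n+1}\le P_n\le M$ and $|g_n|\le K(1+|\Lambda_n|^2)$. Then a subsequence of $(\Lambda_n)$ converges in $L^2_{\mathcal F}$.*

*Proof:* For $j\ge n$, put $Y:=P_n-P_j\in[0,M]$ and $Z:=\Lambda_n-\Lambda_j$. Then
$$g_n-g_j\le K(2+|\Lambda_n|^2+|\Lambda_j|^2)=K|Z|^2+2K(1+\Lambda_n'\Lambda_j).\tag{13}$$
Let $\phi(y):=(e^{2Ky}-1-2Ky)/(2K^2)$. On $[0,\infty)$, both $\phi$ and $\dot\phi$ increase from $0$, and $\frac12\ddot\phi-K\dot\phi=1$.

Apply Itô's formula to $\phi(Y)$. The stochastic integral has mean zero because $Y$ is bounded. Since $Y(T)=0$, we obtain from (13)
$$
\begin{aligned}
0\ge-E\phi(Y(0))&=E\int_0^T\Big[\tfrac12\ddot\phi(Y)|Z|^2-\dot\phi(Y)(g_n-g_j)\Big]dt\\
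&\ge\|Z\|^2-2K\,E\int_0^T\dot\phi(Y)(1+|\Lambda_n||\Lambda_j|)\,dt.
\end{aligned}
$$
Put $P:=\lim_nP_n$ and $w_n:=2K\dot\phi(P_n-P)$. The processes $w_n$ are uniformly bounded and decrease to $0$. As $Y\le P_n-P$, we have proved
$$\|\Lambda_n-\Lambda_j\|^2\le E\int_0^Tw_n\,(1+|\Lambda_n||\Lambda_j|)\,dt,\qquad j\ge n.\tag{14}$$

With $n=0$, this gives $\|\Lambda_0-\Lambda_j\|^2\le\mathrm{const}\cdot(1+\|\Lambda_j\|)$. Hence $b:=\sup_j\|\Lambda_j\|$ is finite. Choose a subsequence along which the scalar processes $|\Lambda_j|$ converge weakly in $L^2_{\mathcal F}$, say to $\zeta$. For fixed $n$, the process $w_n|\Lambda_n|$ belongs to $L^2_{\mathcal F}$. Letting $j\to\infty$ along the subsequence in (14), and then using the Cauchy–Schwarz inequality, we get
$$\limsup_j\|\Lambda_n-\Lambda_j\|^2\le E\int_0^Tw_n\,dt+b\,\|w_n\zeta\|=:\eta_n.$$
By dominated convergence, $\eta_n\to0$. Along the subsequence, the triangle inequality gives $\limsup_{i,j}\|\Lambda_i-\Lambda_j\|\le2\sqrt{\eta_n}$ for every $n$. The subsequence is therefore Cauchy. ∎

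## 5 Solution to the LQ problem

Let $(P_+,\Lambda_+)$ and $(P_-,\Lambda_-)$ be any regular solutions of (5). In the singular case, choose $\gamma>0$ in (3) small enough that $P_\pm\ge\gamma$. Then in both cases $p\le P_\pm\le M$ for some constant $M$.

By Lemma 3.2 and measurable selection, there are progressively measurable processes
$$\xi_\pm(t)\in\operatorname*{argmin}_{v\in\Gamma}L(t,\pm1,v,P_\pm(t),\Lambda_\pm(t)).\tag{15}$$
The minimizer need not be unique when $\Gamma$ is not convex, and any such choice is allowed. By (8), $\xi_\pm\in L^2_{\mathcal F}$.

**Theorem 5.1** *Assume (A1) and either the standard or the singular case. Let $(P_\pm,\Lambda_\pm)$ be regular solutions of (5), and let $\xi_\pm$ be as in (15). For every initial pair $(s,x_s)$, equation (1) with the feedback*
$$u^*(t)=\xi_+(t)\,x^+(t)+\xi_-(t)\,x^-(t)\tag{16}$$
*has a unique continuous adapted solution. The resulting control is admissible and optimal, and*
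$$\min_uJ(s,x_s;u)=E\big[P_+(s)(x_s^+)^2+P_-(s)(x_s^-)^2\big].\tag{17}$$
*In particular, for $s=0$ and $x_0\in\mathbb R$, the optimal cost is $P_+(0)(x_0^+)^2+P_-(0)(x_0^-)^2$.*

*Proof:* Let $u$ be $\Gamma$-valued with $\int_s^T|u|^2dt<\infty$ a.s., and let $x$ be a continuous adapted solution of (1). Put
$$V:=P_+(x^+)^2+P_-(x^-)^2.$$
Let $\sigma(t)$ be the sign $+$ if $x(t)>0$, and the sign $-$ otherwise. By Lemma 3.1 and the product rule,
$$dV=1_{\{x>0\}}\,d(P_+x^2)+1_{\{x\le0\}}\,d(P_-x^2).$$
Thus (4) gives
$$dV+(Qx^2+u'Ru)\,dt=\psi\,dt+dN,\tag{18}$$
where $N$ is a continuous local martingale with $N(s)=0$, and
$$\psi:=L(t,x,u,P_\sigma,\Lambda_\sigma)-F_\sigma(t,P_\sigma,\Lambda_\sigma)\,x^2.$$

We claim that $\psi\ge0$, with equality under (16). Where $x\ne0$, we have $u/|x|\in\Gamma$ and
$$L(t,x,u,P_\sigma,\Lambda_\sigma)=x^2L\big(t,x/|x|,u/|x|,P_\sigma,\Lambda_\sigma\big).$$
Hence $\psi\ge0$, with equality for $u=|x|\xi_\sigma$. Where $x=0$, we have $\psi=u'(R+P_-D'D)u\ge0$, with equality for $u=0$. This proves the claim.

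Suppose now that $u$ is admissible. Integrate (18) up to a localizing sequence for $N$, take expectations, and pass to the limit. Dominated convergence applies on the left, because $x\in\mathcal S^2$, $u\in L^2_{\mathcal F}$ and $P_\pm$ are bounded. Monotone convergence applies on the right. Since $V(T)=Gx(T)^2$, the result is
$$J(s,x_s;u)=EV(s)+E\int_s^T\psi\,dt\ge EV(s).\tag{19}$$

It remains to show that (16) defines an admissible control, for then equality holds in (19). Lemma 5.1 below provides the closed-loop state $x$. The control $u^*=|x|\xi_\sigma$ is $\Gamma$-valued, and $\int_s^T|u^*|^2dt<\infty$ a.s. by continuity of $x$. So (18) holds with $\psi=0$. Subtract from it the identity (4) for the pair $(p,0)$:
$$d(V-px^2)=-\big[\dot p\,x^2+L(t,x,u^*,p,0)\big]dt+d\widetilde N.$$
Here $\widetilde N$ is a continuous local martingale with $\widetilde N(s)=0$. We have $V-px^2\ge0$ because $P_\pm\ge p$, and the bracket is at least $\varepsilon|u^*|^2$ by (7). Hence, for a localizing sequence $\tau_n\uparrow T$ of $\widetilde N$,
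$$\varepsilon\,E\int_s^{\tau_n}|u^*|^2dt\le EV(s)<\infty.$$
Monotone convergence gives $u^*\in L^2_{\mathcal F}$. ∎

**Lemma 5.1** *Under (A1), for any $\xi_\pm\in L^2_{\mathcal F}$, equation (1) with the feedback (16) has exactly one continuous adapted solution.*

*Proof:* The feedback can be written as $u^*=\kappa(t,x)x$, where
$$\kappa(t,x):=\xi_+(t)1_{\{x>0\}}-\xi_-(t)1_{\{x\le0\}}.$$
For any $v\in L^2_{\mathcal F}$, equation (1) with $u=vx$ is linear and homogeneous. Its unique continuous adapted solution is
$$x(t)=x_s\exp\Big\{\int_s^t\big(A+Bv-\tfrac12|C+Dv|^2\big)d\tau+\int_s^t(C+Dv)'dW\Big\},\tag{20}$$
which keeps the sign of $x_s$. Taking $v=\kappa(\cdot,x_s)$ therefore solves the closed-loop equation.

Conversely, any continuous adapted closed-loop solution has the form (20) with $v=\kappa(\cdot,x(\cdot))\in L^2_{\mathcal F}$. It keeps the sign of $x_s$, so $v=\kappa(\cdot,x_s)$, and it is the solution just found. ∎

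As in [9], the formula for the optimal cost identifies the solutions of the ESREs.

**Theorem 5.2** *Under (A1), in the standard case and in the singular case, each of the ESREs (5) has exactly one regular solution.*

*Proof:* Existence is Theorem 4.1. Take any regular solutions of the two equations. For $s<T$ and $S\in\mathcal F_s$, formula (17) with $x_s=\pm1_S$ gives
$$E[P_\pm(s)1_S]=\min_uJ(s,\pm1_S;u).$$
The right side does not depend on the solutions chosen. Thus $P_\pm(s)$ is determined a.s. for each $s$, and continuity determines the process $P_\pm$. Its martingale part then determines $\Lambda_\pm$. ∎

## 6 Concluding Remarks

We have solved the cone-constrained LQ problem of [9], under the original assumptions, using Lipschitz BSDEs and the two inequalities (7) and (14). The mean–variance application in Section 6 of [9] can be based on the results above without change, and we do not repeat it.

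The standard and singular cases entered only through (3). Consequently, the proofs for the singular case remain valid word for word when the condition $D'D\ge cI_m$ is weakened to $R+D'D\ge cI_m$. Indeed, (3) then holds with $\delta=\gamma c$ for every $0<\gamma\le\min\{c,1\}$.

The scalar state is essential to the method. It gives the two-coefficient form of the value function and permits the comparison argument in (12). We make no claim about multidimensional states.
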